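# A Variant of Shor's R-algorithm That Is Optimal for Every Shape of Sublevel Set

Claude

*Autonomous unpublished manuscript*

**Key words:** Shor's r-algorithm, space dilation, nonsmooth convex optimization, oracle complexity, linear convergence.

**AMS Subject Classification:** 90C25, 90C60, 65K05

## Abstract

Shor's r-algorithm repeatedly dilates the space in order to adapt its metric to the function being minimized. We study a variant with bounded steps, a small fixed dilation parameter, and one new rule: a dilation is undone when the iterate reaches the edge of a slab around the point where it was made. For convex functions, given a bound on the initial distance, we bound the number of subgradients that the restarted method needs to reach a sublevel set by an explicit *capacity* of that set. The bound is sharp for every convex body $K$. Over the convex functions whose target sublevel set is a translate of $K$ within a given distance, no deterministic method does better in the worst case by more than an absolute constant factor, even if it knows $K$.

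For convex functions with a known global quadratic growth constant, a version of the method converges linearly, gaining each digit in $O(m+\kappa)$ iterations after an initial phase. Here $m$ is the codimension of any subspace along which the function grows at most quadratically from its minimizer, and $\kappa$ is the ratio of the two growth constants. This rate does not depend on the number of variables, and its order is optimal among deterministic methods in high dimension.

## 1 Introduction

The r-algorithm [Sho85, Section 3.6] is a variable metric method that dilates the space along differences of successive subgradients. It has a long record of success on nonsmooth problems [KK00], but has been hard to analyze. Burke, Lewis and Overton [BLO08] proved linear convergence on two-variable convex quadratics, for one value of the dilation parameter. They conjectured that on all convex quadratics the metric corrects itself, so that the asymptotic rate does not depend on the conditioning. On a nonsmooth example, Guo and Lewis [GL18] observed that the update, used without a line search, can cycle.

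The worst-case theory of convex minimization is much more complete. Cutting plane methods reach accuracy $\epsilon$ in $n$ variables with $O(n\log(n/\epsilon))$ subgradients [TKE88, Vai96, JLSW20], which is optimal for small $\epsilon$ [NY83]. Rodomanov and Nesterov [RN21] combined the ellipsoid method with the dimension-free guarantee of the subgradient method. The recent preprint [OOC26] gives a deterministic method with optimal worst-case complexity in all dimensions and quadratic work per iteration, and dimension-adaptive certificates are studied in [Gla26]. Worst-case bounds treat the target set as a small ball. The purpose of a variable metric, however, is to exploit sets that are thin in some directions and wide in others. We therefore ask how fast a target of a *given shape* can be reached, and whether space dilation can attain that speed without being told the shape.

This paper answers both questions, up to absolute constants, for deterministic methods. Write $\log_+t=\max\{0,\log t\}$. For $R>0$ and a positive vector $a\in\mathbf R^n$, define the capacity

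$$
\operatorname{cap}(a,R)=\inf_{\ell>0}\Big\{\frac{R^2}{\ell^2}+\sum_{i=1}^n\log_+\frac{\ell}{a_i}\Big\}.
$$

For a convex body $K$ (compact, with nonempty interior), let $\operatorname{cap}(K,R)$ be the infimum of $\operatorname{cap}(a,R)$ over the semi-axes $a$ of ellipsoids contained in $K$. Suppose that $K$ lies in the ball of radius $R$ about the origin, and that the target sublevel set is an unknown translate of $K$ by at most $R$. We prove that the complexity of reaching it is of order $1+\operatorname{cap}(K,R)$, and that a single modified r-algorithm, which knows only $R$, attains this order for every $K$ (Theorem 2.6). The known worst-case bounds are the case of a ball, and we claim no novelty for them.

One consequence is that nonsmoothness confined to $m$ directions at the minimizer costs only an *additive* $O(m\log(1/\epsilon))$ evaluations, compared with the classical bound for steepest descent (Corollary 2.7). Given a global quadratic growth constant, we obtain a linear rate of optimal order (Theorem 2.8 and Proposition 2.9). Earlier fast rates for structured nonsmooth functions include a local, nearly linear rate near an active manifold, which does not need convexity [DJ22], a local linear rate for maxima of smooth functions [HL23], and global linear rates that depend on the number of smooth pieces [ZS25]. Our hypotheses are convexity and growth inequalities about the minimizer.

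Several ingredients are familiar. Comparing determinants with traces goes back to Shor, and log-determinant bounds of the kind we use occur in online learning [CCG05]. Old cuts are dropped or downweighted in [Vai96, AV95, Tod23], and inscribed ellipsoids measure progress in [TKE88]. Our main lower bound reverses the approximate centroid argument of [BV04]. The word "capacity" is borrowed from the similar formula for parallel Gaussian channels [CT06, Section 9.4].

## 2 Shor's r-algorithm with undoing

For a positive-definite matrix $M$, write $\|x\|_M=(x^TMx)^{1/2}$ and $\|g\|_M^*=(g^TM^{-1}g)^{1/2}$. Unsubscripted norms are Euclidean, and $\mathbf B$ is the closed unit ball.

Shor's method maintains a matrix $B$ and steps along $-BB^Tg$, where $g$ is the current subgradient. It dilates along a vector $w$ by replacing $B$ with $B(I-\gamma rr^T)$, where $r=B^Tw/\|B^Tw\|$. In terms of the metric $M=(BB^T)^{-1}$, this replaces $M$ with $M+vv^T$, where

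$$
v=\frac{\sqrt c}{\|w\|_M^*}\,w,\qquad c=(1-\gamma)^{-2}-1.
$$

Each dilation thus adds a rank-one term to the metric, and we can undo it later by subtracting that term. Two assumptions hold throughout.

**Convex objective:** The function $f:\mathbf R^n\to\mathbf R$ is convex. An *evaluation* at $x$ returns $f(x)$ and an arbitrary subgradient at $x$.

**Small dilation:** The parameter satisfies $0<\gamma\le1/100$.

In particular $c\le199/9801$, so $\frac{201}{200}c\le\frac1{49}$. We will also use $\log(1+c)\ge2\gamma$.

**Shor iteration with undoing** *Fix $x_0\in\mathbf R^n$, $h>0$ and $\mu\ge0$. Set $S_0=\emptyset$ and $\lambda_0=1$. For $k=0,1,2,\ldots$, let*

$$
M_k=\lambda_kI+\sum_{i\in S_k}v_iv_i^T
$$

*and proceed as follows.*

1. *Obtain $g_k\in\partial f(x_k)$, and stop if $g_k=0$.*

2. *Set $\xi_k=1$ if $k\ge1$, step $k-1$ was full (see 4), and $g_k^T(x_k-x_{k-1})\ge0$. Otherwise set $\xi_k=0$. Define*
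$$
w_k=g_k-\xi_kg_{k-1},\qquad d_k=\frac{\sqrt c}{\|w_k\|^*_{M_k}},\qquad v_k=d_kw_k,\qquad \bar M_k=M_k+v_kv_k^T.
$$

3. *Let $\bar t_k=h/\|g_k\|^*_{\bar M_k}$. Set $x_{k+1}=x_k-t_k\bar M_k^{-1}g_k$, where $t_k$ is the largest number in $[0,\bar t_k]$ for which*
$$
|v_i^T(x_{k+1}-x_i)|\le3h\quad\text{for all }i\in S_k. \tag{1}
$$

4. *If $t_k=\bar t_k$, call the step* full *and set $S_{k+1}=S_k\cup\{k\}$. Otherwise call it* blocked, *choose an index $i\in S_k$ giving equality in (1), and set $S_{k+1}=S_k\setminus\{i\}$.*

5. *Set $\lambda_{k+1}=\lambda_k+\frac1{200}\min\{\mu t_k,\lambda_k\}$.*

Terms multiplied by $\xi_k=0$ are omitted. Until Theorem 2.8 we only need $\mu=0$, in which case $\lambda_k=1$ and an iteration costs $O(n^2+n|S_k|)$ arithmetic operations.

The method attempts a step of length $h$ in the current metric. If it meets the edge of a slab, it stops there, undoes the corresponding dilation, and discards the new one. The test in part 2 asks whether the last step reached or passed a minimizer along its line. If so, we make the r-algorithm's update, and otherwise we dilate along the subgradient itself.

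Since $v_kv_k^T\preceq\bar M_k$, we have

$$
|v_k^T(x_{k+1}-x_k)|\le\|x_{k+1}-x_k\|_{\bar M_k}=h\,t_k/\bar t_k\le h. \tag{2}
$$

By induction, $x_k$ lies in every slab indexed by $S_k$, so $t_k$ is well-defined. We first compare each dilation with the neighbouring steps.

**Proposition 2.1** *The vector $w_k$ is nonzero, and $7hd_k\le\bar t_k$. If $\xi_k=1$, then also $7hd_k\le t_{k-1}$.*

**Proof** If $\xi_k=0$, then $d_k\|g_k\|^*_{\bar M_k}\le\sqrt c\le1/7$, as required.

If $\xi_k=1$, put $M=\bar M_{k-1}$. Step $k-1$ was full, so $M\preceq M_k\preceq\frac{201}{200}M$. The test in part 2 gives $g_k^TM^{-1}g_{k-1}\le0$. Hence $w_k\neq0$ and

$$
\max\{\|g_k\|_M^*,\|g_{k-1}\|_M^*\}\le\|w_k\|_M^*\le\sqrt{\tfrac{201}{200}}\,\|w_k\|^*_{M_k}\le\frac1{7d_k}.
$$

Now use $h/\bar t_k\le\|g_k\|_M^*$ and $h/t_{k-1}=\|g_{k-1}\|_M^*$. □

The next result is the key to the analysis. We sum the usual distance identity for subgradient methods, but telescope each rank-one term over its own lifetime. Every undone dilation then contributes a fixed negative amount, which limits how many can be undone.

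**Proposition 2.2** *Suppose that $k$ steps are taken, of which $N$ are blocked. Suppose also that a point $\bar x$ satisfies $\|x_0-\bar x\|\le R$ and*

$$
e_j:=g_j^T(x_j-\bar x)\ge\frac\mu2\|x_j-\bar x\|^2\qquad(0\le j<k).
$$

*Then, with $E=\sum_{j<k}t_je_j$,*

$$
\lambda_k\|x_k-\bar x\|^2+\frac14E+9h^2N\le R^2+2h^2k.
$$

**Proof** Put $z_j=x_j-\bar x$. Expanding $\|z_{j+1}\|^2_{\bar M_j}$ and using (2) gives

$$
2t_je_j\le h^2+\|z_j\|^2_{\bar M_j}-\|z_{j+1}\|^2_{\bar M_j}. \tag{3}
$$

We sum over $j<k$, treating the summands of $\bar M_j$ separately.

The terms $\lambda_jI$ contribute

$$
\|z_0\|^2-\lambda_k\|z_k\|^2+\sum_{j<k}(\lambda_{j+1}-\lambda_j)\|z_{j+1}\|^2.
$$

Since $\|z_{j+1}\|^2\le2\|z_j\|^2+2\|x_{j+1}-x_j\|^2$, part 5 and (2) give

$$
(\lambda_{j+1}-\lambda_j)\|z_{j+1}\|^2\le\frac{\mu t_j}{100}\|z_j\|^2+\frac{\lambda_j}{100}\|x_{j+1}-x_j\|^2\le\frac{t_je_j}{50}+\frac{h^2}{100}.
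$$

The indices $j<k$ for which $v_iv_i^T$ is a summand of $\bar M_j$ form an interval $i\le j<i'$. With $\sigma_i=v_i^T(x_{i'}-x_i)$, this term contributes

$$
(v_i^Tz_i)^2-(v_i^Tz_{i'})^2=-2\sigma_iv_i^Tz_i-\sigma_i^2.
$$

If step $i$ is full, then $|\sigma_i|\le3h$ by (1) and (2). If it is blocked, then $i'=i+1$ and (2) applies. In either case $|\sigma_i|\le3h\,t_i/\bar t_i\le3h$. Proposition 2.1 therefore shows that $|\sigma_i|d_i\le\frac37t_i$, and that $|\sigma_i|d_i\le\frac37t_{i-1}$ when $\xi_i=1$.

When $\xi_i=1$, step $i-1$ is full, so $g_{i-1}^Tz_i=e_{i-1}-h^2/t_{i-1}$. As each $e_j$ is nonnegative, we deduce in all cases

$$
|\sigma_iv_i^Tz_i|\le\frac37\Big(t_ie_i+\xi_i(t_{i-1}e_{i-1}+h^2)\Big).
$$

Each blocked step removes a different index $i$, and for that index $\sigma_i^2=9h^2$. The rank-one terms thus contribute at most $\frac{12}7E+\frac67h^2k-9h^2N$ in total. The sum of (3) now yields

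$$
\lambda_k\|z_k\|^2+\Big(2-\frac{12}7-\frac1{50}\Big)E+9h^2N\le R^2+\Big(1+\frac67+\frac1{100}\Big)h^2k,
$$

which implies the result. □

Undoing a single dilation can reduce the determinant enormously. We avoid estimating this loss by looking only at the dilations that survive.

**Proposition 2.3** *Under the assumptions of Proposition 2.2, suppose $k\ge4R^2/h^2$. Then there is a set $S\subset S_k$ with $|S|\ge k/2$ and*

$$
d_i(e_i+\xi_ie_{i-1})\le11h\qquad(i\in S). \tag{4}
$$

*Furthermore, if $i\in S$ and $X$ is a sum of terms $v_jv_j^T$ over some of the indices $j<i$ in $S$, then*

$$
\log\det(\lambda_iI+X+v_iv_i^T)\ge\log\det(\lambda_iI+X)+2\gamma. \tag{5}
$$

**Proof** Proposition 2.2 gives $0\le E\le9h^2(k-4N)$, so $N\le k/4$. The nonnegative numbers $t_ie_i+\xi_it_{i-1}e_{i-1}$ have sum at most $2E$, so at most $k/4-N$ of them exceed $72h^2$. Delete these indices from $S_k$ to obtain $S$. Since $|S_k|=k-2N$, we have $|S|\ge3k/4-N\ge k/2$. Steps indexed by $S$ are full, so Proposition 2.1 bounds the left side of (4) by $72h/7<11h$.

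A removed index never returns, so every $j<i$ in $S$ belongs to $S_i$. Hence $\lambda_iI+X\preceq M_i$, and

$$
v_i^T(\lambda_iI+X)^{-1}v_i\ge v_i^TM_i^{-1}v_i=c.
$$

Adding $v_iv_i^T$ therefore multiplies the determinant by at least $1+c$. □

We can now bound the speed of the method in terms of the shape of its target.

**Theorem 2.4** *Run the iteration with $\mu=0$. Let $\mathcal E$ be any ellipsoid with semi-axes $a_1,\ldots,a_n>0$ whose centre is within distance $R$ of $x_0$. If*

$$
k\ge\frac{4R^2}{h^2}\qquad\text{and}\qquad k>\frac4\gamma\sum_{i=1}^n\log_+\frac{11h}{\sqrt\gamma\,a_i},
$$

*then $f(x_j)\le\max_{\mathcal E}f$ for some $j<k$.*

**Proof** Suppose not. Then the iteration takes at least $k$ steps. Write $\mathcal E=\bar x+D\mathbf B$, where $D$ is symmetric with eigenvalues $a_i$. For $j<k$ and $x\in\mathcal E$, convexity gives $g_j^T(x-x_j)\le0$. Maximizing over $x$ shows $\|Dg_j\|\le e_j$. Thus Proposition 2.3 applies, and (4) gives $\|Dv_i\|\le11h$ for $i\in S$.

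Let $Z=I+\sum_{i\in S}v_iv_i^T$. By (5), $\log\det Z\ge2\gamma|S|$. Put $\ell=11h/\sqrt\gamma$, and let $W$ have the same eigenvectors as $D$, with eigenvalues $\min\{1,a_i^2/\ell^2\}$. Then $W\preceq I$ and $W\preceq D^2/\ell^2$. Applying $\log t\le t-1$ to the eigenvalues of $W^{1/2}ZW^{1/2}$, we obtain

$$
\log\det Z+\log\det W\le\operatorname{tr}(WZ)-n\le\sum_{i\in S}v_i^TWv_i\le\gamma|S|.
$$

Therefore

$$
\frac{\gamma k}2\le\gamma|S|\le-\log\det W=2\sum_{i=1}^n\log_+\frac{\ell}{a_i},
$$

a contradiction. □

If $f$ has a minimizer, we can take $\mathcal E$ to be a small ball around it and use local Lipschitz continuity. Then, for every $x_0$ and $h$, the iteration either terminates at a minimizer or satisfies

$$
\limsup_k\Big(\min_{j<k}f(x_j)-\min f\Big)^{1/k}\le e^{-\gamma/(4n)}.
$$

The modified method thus has, on all such functions, the kind of conditioning-free rate that [BLO08] conjectured for the original method on quadratics.

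An exact line search can also supply the subgradients. After a full step $k-1$, let $p_k$ minimize $f$ on the line through $x_{k-1}$ and $x_k$, assuming the minimum is attained, and choose $g_k\in\partial f(p_k)$ orthogonal to that line. Otherwise let $p_k=x_k$. Then $g_k^T(x-x_k)\le f(x)-f(p_k)$ for all $x$, so the same proof gives Theorem 2.4 with $p_j$ in place of $x_j$. In this version, every dilation that follows a full step is along the difference of successive subgradients.

The best choice of $h$ depends on the target, but we can find it by doubling.

**Restarted iteration** *Given $x_0$ and a radius $R>0$, set $\gamma=1/100$ and $\mu=0$. For $k=1,2,4,\ldots$, run $k$ steps afresh from $x_0$, with $h=2R/\sqrt k$.*

**Corollary 2.5** *For any ellipsoid $\mathcal E$ as in Theorem 2.4, the restarted iteration evaluates $f$ at a point $x$ with $f(x)\le\max_{\mathcal E}f$ within $1+2\cdot10^5\operatorname{cap}(a,R)$ evaluations.*

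**Proof** Suppose $k>220^2\operatorname{cap}(a,R)$, and choose $\ell$ such that

$$
k>220^2\Big(\frac{R^2}{\ell^2}+\sum_i\log_+\frac\ell{a_i}\Big).
$$

Then $11h/\sqrt\gamma=220R/\sqrt k<\ell$, and both conditions of Theorem 2.4 hold. The runs up to and including the first such $k$ have total length at most $1+4\cdot220^2\operatorname{cap}(a,R)$. □

Our main result is that this bound cannot be improved for any shape. Let $\mathcal F(K,R)$ be the class of convex functions for which $\{x:f(x)\le0\}=K+y$ for some $\|y\|\le R$. The *cost* of a method on this class is the worst-case number of evaluations, up to and including the first at a point where $f\le0$.

**Theorem 2.6** *Let $K\subset R\mathbf B$ be any convex body. Every deterministic method, even one that depends on $K$ and $R$, has cost at least*

$$
\max\Big\{1,\frac{\operatorname{cap}(K,R)}{402}\Big\}
$$

*on $\mathcal F(K,R)$. The restarted iteration, with $x_0=0$ and radius $2R$, has cost at most $1+8\cdot10^5\operatorname{cap}(K,R)$.*

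**Proof** Every ellipsoid in $K+y$ has its centre in $2R\mathbf B$, and $\operatorname{cap}(a,2R)\le4\operatorname{cap}(a,R)$. The upper bound therefore follows from Corollary 2.5.

For the lower bound we use two standard facts.

- Marginals of a log-concave density are log-concave. A real random variable $\zeta$ with log-concave density, mean zero and variance one has density at most one and satisfies $\Pr(\zeta\le0)\ge1/e$ [LV07, Section 5]. Hence $\Pr(\zeta\le-1/5)\ge1/e-1/5>e^{-2}$.
- A density with covariance $\Sigma$ has entropy at most $\frac12\log\det(2\pi e\Sigma)$ [CT06, Theorem 8.6.5].

Let $k=\lfloor\operatorname{cap}(K,R)/402\rfloor$. We may assume $k\ge1$, and it suffices to make the first $k$ queries $x_0,\ldots,x_{k-1}$ fail. Let $\nu$ be the Gaussian distribution with mean zero and covariance $s^2I$, where $s=R/(2\sqrt k)$. We construct polyhedra $\mathbf R^n=Y_0\supset\cdots\supset Y_k$ of candidate translations, with $\nu(Y_j)\ge e^{-2j}$.

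Given $Y_j$, let $y_j$ and $\Sigma_j$ be the mean and covariance of $\nu$ conditioned on $Y_j$. This distribution is log-concave, and its entropy is

$$
\log\nu(Y_j)+\frac n2\log(2\pi s^2)+\frac{\|y_j\|^2+\operatorname{tr}\Sigma_j}{2s^2}.
$$

Let $a_i$ be the semi-axes of $\mathcal E_j=\frac15\Sigma_j^{1/2}\mathbf B$, and put $\tau_i=5a_i/s$. The entropy bound gives

$$
2j\ \ge\ \frac{\|y_j\|^2}{2s^2}+\sum_i\Big(\frac{\tau_i^2-1}2-\log\tau_i\Big)\ \ge\ \frac{\|y_j\|^2}{2s^2}+\sum_i\log_+\frac{s}{10a_i}. \tag{6}
$$

The second inequality holds because each bracket is nonnegative and at least $-\log(2\tau_i)$. Taking $\ell=s/10$, we see that for $j<k$,

$$
\operatorname{cap}(a,R)\le400k+2j<\operatorname{cap}(K,R).
$$

Thus $K$ contains no translate of $\mathcal E_j$.

In particular, whichever point $x_j$ the method queries, $x_j-y_j+\mathcal E_j\not\subset K$. By separation, there is a nonzero vector $u_j$ with

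$$
u_j^Tx_j>b_j:=u_j^Ty_j-\tfrac15\|u_j\|_{\Sigma_j}+\max_{x\in K}u_j^Tx.
$$

Define

$$
Y_{j+1}=\big\{y\in Y_j:\ u_j^T(y-y_j)\le-\tfrac15\|u_j\|_{\Sigma_j}\big\}.
$$

The first fact shows $\nu(Y_{j+1})\ge e^{-2}\nu(Y_j)$. For every $y\in Y_{j+1}$, we have $u_j^Tx\le b_j$ on $K+y$.

We must still answer the query consistently with a convex function. Put $\phi_j(x)=\eta_j(u_j^Tx-b_j)$ and $f_j=\max_{i\le j}\phi_i$, where $\eta_j>0$. Then $f_j(x_j)>0$, so inductively we can choose $\eta_j$ small enough that $\phi_j(x_i)<f_i(x_i)$ for all $i<j$. We return the value and a subgradient of $f_j$ at $x_j$.

After $k$ queries, the mean $y_k$ lies in $Y_k$, and (6) shows $\|y_k\|\le R$. Let

$$
f(x)=\max\{f_{k-1}(x),\ \eta\operatorname{dist}(x,K+y_k)\}.
$$

Then $\{x:f(x)\le0\}=K+y_k$. For small $\eta>0$, the function $f$ agrees with $f_j$ near each $x_j$. All the answers are therefore correct for $f\in\mathcal F(K,R)$, and all $k$ values are positive. □

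For a ball of radius $r$, the choices $\ell=r$ and $\ell=R/\sqrt n$ bound the capacity by

$$
\min\Big\{\frac{R^2}{r^2},\ n+n\log_+\frac{R}{r\sqrt n}\Big\}.
$$

We recover both the subgradient rate and the cutting plane rate. Sublevel sets near a nonsmooth minimizer, however, are often thin in only a few directions, as in the $\mathcal{UV}$ theory of [LOS00]. We express this as follows.

**Nonsmoothness of rank $m$:** There are a minimizer $\bar x$, a subspace $U$ of codimension $m$, and constants $L,\varrho>0$ such that

$$
f(\bar x+u)\le f(\bar x)+\frac L2\|u\|^2\qquad(u\in U,\ \|u\|\le\varrho). \tag{7}
$$

The method is not told $U$, $m$ or $L$, so the bounds below hold for every admissible choice.

**Corollary 2.7** *Suppose that (7) holds, that $\|x_0-\bar x\|\le R$, and that $f(\bar x+u)\le f(\bar x)+G\|u\|$ whenever $\|u\|\le\varrho$. For $0<\epsilon\le\min\{G\varrho,L\varrho^2/2\}$, the restarted iteration reaches $f\le\min f+\epsilon$ in*

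$$
O\Big(1+\frac{LR^2}\epsilon+m\log_+\frac{2G^2}{L\epsilon}\Big)
$$

*evaluations, with an absolute implied constant.*

**Proof** The target set contains $\bar x+u$ for $u\in U$ with $\|u\|\le\sqrt{2\epsilon/L}$. It also contains $\bar x+w$ for $\|w\|\le\epsilon/G$. Taking midpoints, it contains the ellipsoid centred at $\bar x$ with semi-axes $\sqrt{\epsilon/(2L)}$ along $U$ and $\epsilon/(2G)$ along $U^\perp$. Apply Corollary 2.5, bounding the capacity with $\ell=\sqrt{\epsilon/(2L)}$. □

The case $m=0$ is known for the subgradient method [Gri19]. Condition (7) holds whenever $f=\varphi\circ F$, where $\varphi$ is locally Lipschitz on $\mathbf R^m$ and $F$ has a locally Lipschitz derivative: take $U\subset\ker F'(\bar x)$. Such a function may have exponentially many smooth pieces, or no finite piecewise description.

For another example, let $f(x)=\lambda_{\max}(A_0+\mathcal Ax)$, where $A_0$ is symmetric and $\mathcal A$ is a linear map into the symmetric matrices with $\|\mathcal Au\|\le G\|u\|$ in the spectral norm. Suppose that at a minimizer $\bar x$ the top eigenvalue has multiplicity $q$, and is separated from the others by a gap $\delta$. Let $U$ consist of those $u$ for which the quadratic form of $\mathcal Au$ vanishes on the top eigenspace, so that $m\le q(q+1)/2$. Split a unit vector as $w=w_1+w_2$, with $w_1$ in that eigenspace and $w_2$ orthogonal to it. For $u\in U$ we have $w^T(\mathcal Au)w=w_2^T(\mathcal Au)(w+w_1)$, and hence

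$$
w^T\big(A_0+\mathcal A(\bar x+u)\big)w\le f(\bar x)-\delta\|w_2\|^2+2G\|u\|\|w_2\|\le f(\bar x)+\frac{G^2}{\delta}\|u\|^2.
$$

Thus $O\big(1+G^2R^2/(\delta\epsilon)+q^2\log_+(\delta/\epsilon)\big)$ evaluations suffice. Each needs just one leading eigenvector.

When $f$ also grows at least quadratically, part 5 of the iteration shortens the steps in all directions at once, leaving the dilations to deal with the thin directions. The result is linear convergence of the whole sequence of iterates.

**Theorem 2.8** *Let $\mu>0$, and suppose*

$$
f(x)\ge f(\bar x)+\frac\mu2\|x-\bar x\|^2\qquad(x\in\mathbf R^n). \tag{8}
$$

*Run the iteration with this $\mu$, with $\gamma=1/100$, and with $\|x_0-\bar x\|\le R$. Suppose that (7) holds with $L\ge\mu$ and $\varrho\ge220h$. Put $\kappa=L/\mu$ and*

$$
\Gamma=11+\frac1{Lh^2}\max_{\|u\|\le h}\big(f(\bar x+u)-f(\bar x)\big).
$$

*Then for every $k\ge\max\{4R^2/h^2,\ 1600\,m\log(15\Gamma)\}$, unless the iteration has already stopped at $\bar x$,*

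$$
\|x_k-\bar x\|^2\le\frac94h^2k\,\exp\Big(-\frac{k}{C(m+\kappa)}\Big),\qquad C=6\cdot10^5.
$$

**Proof** Since $e_j\ge f(x_j)-f(\bar x)$, Propositions 2.2 and 2.3 apply. The first gives $\lambda_k\|x_k-\bar x\|^2\le\frac94h^2k$, so we need a lower bound on $\lambda_k$. Call an index $i\in S$ *long* if $t_i\ge\lambda_i/(630L)$, and *short* otherwise.

For a long index, $\lambda_{i+1}\ge\lambda_i\big(1+1/(126000\kappa)\big)$. There are therefore at most $126001\,\kappa\log\lambda_k$ long indices.

To count the short indices, put $\omega(u)=\max\{f(\bar x+u),f(\bar x-u)\}-f(\bar x)$. The subgradient inequality and $f(x_j)\ge f(\bar x)$ give $|g_j^Tu|\le e_j+\omega(u)$. By (4) and Proposition 2.1, every short index satisfies

$$
|v_i^Tu|\le11h+\frac{2t_i}{7h}\,\omega(u)\le11h+\frac{2\lambda_i\,\omega(u)}{4410\,Lh}.
$$

For $u\in U$ of norm $220h/\sqrt{\lambda_i}\le\varrho$, condition (7) bounds the right side by $22h$. For arbitrary $u$ of norm $h$, the right side is at most $h\Gamma\lambda_k$. Writing $P$ for the orthogonal projection onto $U$, we conclude

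$$
\|Pv_i\|^2\le\frac{\lambda_i}{100},\qquad\|v_i\|\le\Gamma\lambda_k. \tag{9}
$$

For $\lambda>0$ and positive-semidefinite $X$, define

$$
\Psi(\lambda,X)=\log\det(\lambda I+X)-(n-m)\log\lambda-\frac{\operatorname{tr}(PX)}\lambda.
$$

This function is nondecreasing in $\lambda$. Indeed, $(\lambda I+X)^{-1}\succeq I/\lambda-X/\lambda^2$, so

$$
\operatorname{tr}(\lambda I+X)^{-1}\ge\operatorname{tr}\big(P(\lambda I+X)^{-1}\big)\ge\frac{n-m}\lambda-\frac{\operatorname{tr}(PX)}{\lambda^2}.
$$

Start from $\Psi(1,0)=0$. For each short index $i$ in increasing order, raise $\lambda$ to $\lambda_i$ and add $v_iv_i^T$ to $X$. By (5) and (9), each addition increases $\Psi$ by at least $1/100$. If there are $p$ short indices, the final matrix $X$ thus satisfies $\Psi(\lambda_k,X)\ge p/100$.

Now apply Hadamard's determinant inequality in an orthonormal basis adapted to $U\oplus U^\perp$. Use $\log(\lambda+t)\le\log\lambda+t/\lambda$ for the basis vectors in $U$, and concavity of the logarithm for the others. If $m=0$ we get $\Psi\le0$, so $p=0$. Otherwise, by (9),

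$$
\frac p{100}\le m\log\Big(\lambda_k+\frac{\operatorname{tr}X}m\Big)\le2m\log(\Gamma\lambda_k)+m\log\Big(1+\frac pm\Big).
$$

Since $\log(1+t)\le\log200+t/200$, in both cases $p\le400\,m\log(15\Gamma\lambda_k)$.

Adding the two counts gives

$$
\frac k2\le|S|\le(400m+126001\kappa)\log\lambda_k+400\,m\log(15\Gamma).
$$

The last term is at most $k/4$. Hence $\log\lambda_k\ge k/(C(m+\kappa))$, as required. □

We may always take $U=\{0\}$ and $L=\mu$, so asymptotically the method gains each digit in $O(\min\{n,m+\kappa\})$ iterations. The next result, an adaptation of the resisting oracle of [NY83], shows that this order is optimal whenever $m\ge1$ or $\kappa\ge9$.

**Proposition 2.9** *Let $0\le m\le n$ and $0<\mu\le L$, and suppose that*

$$
p=\min\big\{n,\max\{m,\lfloor L/(9\mu)\rfloor\}\big\}
$$

*is positive. For every deterministic method there are a convex function satisfying (8), and (7) for every $\varrho$, and a choice of subgradients, such that the queries obey $\|x_k-\bar x\|\ge4^{-k/p}/7$ for all $k\ge0$.*

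**Proof** For integers $l$, put $\rho_l=4^{-l}$. For $i=1,\ldots,p$, let $b_{i,l}=0$ when $l\le0$, and $b_{i,l}=b_{i,l-1}\pm\rho_l$ when $l\ge1$, with signs to be chosen. The limits $b_i=\lim_{l\to\infty}b_{i,l}$ satisfy $|b_i-b_{i,l}|\le\rho_l/3$. On $\mathbf R^p$, define

$$
\psi_{i,l}(z)=\rho_l\big(2|z_i-b_{i,l}|-\rho_l\big),\qquad\psi=\sup_{i,l}\psi_{i,l}.
$$

With $\delta=|z_i-b_i|$, we have

$$
\rho_l\big(2\delta-\tfrac53\rho_l\big)\le\psi_{i,l}(z)\le\rho_l\big(2\delta-\tfrac13\rho_l\big)\le3\delta^2.
$$

Choosing $\rho_l\in(\delta/4,\delta]$, or letting $l\to\infty$ if $\delta=0$, shows

$$
\tfrac13\|z-b\|_\infty^2\le\psi(z)\le3\|z-b\|_\infty^2.
$$

Hence $f(z,w)=\frac{3p\mu}2\psi(z)+\frac\mu2\|w\|^2$, defined on $\mathbf R^p\times\mathbf R^{n-p}$, satisfies (8) with $\bar x=(b,0)$. If $p=m$, it satisfies (7) on $\{0\}\times\mathbf R^{n-p}$. Otherwise $9p\mu\le L$, and it satisfies (7) on every subspace.

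We choose the signs in rounds $l=1,2,\ldots$ of $p$ queries each. Given a query $(z,w)$ in round $l$, pick, among the indices $i$ with $b_{i,l}$ still undetermined, one that maximizes $|z_i-b_{i,l-1}|$. Choose its sign so that $|z_i-b_{i,l}|=|z_i-b_{i,l-1}|+\rho_l$. Then $\psi_{i,l}(z)\ge\rho_l^2$, and no undetermined piece of level $l$ can exceed $\psi_{i,l}$ at $z$. For any index $j$ and level $l'>l$,

$$
\psi_{j,l'}(z)\le\frac{\rho_l}2\Big(|z_j-b_{j,l}|+\frac{\rho_l}3\Big)\le\max\{\psi_{j,l}(z),\rho_l^2\}.
$$

So, whatever the later choices, $\psi(z)$ is attained by a piece that is already determined. We answer the query using that piece.

Query $k$ belongs to round $l=\lfloor k/p\rfloor+1$. It satisfies $3\|x_k-\bar x\|^2\ge\psi(z)\ge\rho_l^2$, which gives the result. □

## 3 Concluding Remarks

The conjectures of [BLO08] express the hope that space dilation adapts to a problem's geometry by itself. Once dilations can be undone, this is true in a precise sense for nonsmooth convex functions: knowing the shape of the target sublevel set in advance saves a deterministic method at most a constant factor in the worst case. Additional structure, such as a globally Lipschitz gradient, can of course permit faster methods.

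Our theorems concern the modified iteration in exact arithmetic, and do not settle those conjectures for the original r-algorithm. The constants are large, the dilation parameter is much smaller than those used in practice, and we report no numerical experiments. The proofs also remain valid if $\xi_k=0$ throughout, so they do not explain the practical preference for differences of subgradients. It would be interesting to know whether the same guarantees are possible with a value such as $\gamma=1/2$.
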